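# A Truthful e/(e−1)-Competitive Mechanism for Distributed Computing with Linear Costs and Independent Stationary Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a center should buy computation from players who have different costs and who arrive and depart at random. Problems are released at arbitrary times fixed in advance, and all outstanding work incurs the same delay cost per unit time. Our policy opens a problem to a player only after a lag proportional to that player's cost, and it serves the youngest problem first. Suppose that costs are linear and the players' presence processes are independent and stationary. We show that, with a random constant of proportionality, the expected delay plus computing cost is at most $e/(e-1)$ times that of a planner who knows the future. The policy uses neither the system state nor any statistics, and no online policy has a better guarantee. If players declare their costs before observing their presence, suitable payments make truthful declaration an ex post equilibrium and maximal investment a Markov perfect equilibrium. For known independent regular cost priors and known presence statistics, this solves the center's Stackelberg problem within the same factor. For piecewise linear convex costs, the policy stays within a large absolute constant of the planner. Without independence, or without stationarity, no online policy has a bounded ratio on general sequences of problems.

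## 1 Introduction

Volunteer computing projects, mining pools and markets for cryptographic proofs run on machines that the organizer does not own. These machines differ in running cost, and their owners switch them on and off. The organizer, whom we call the center, faces a tradeoff. An expensive machine that is present now can finish a problem quickly, but a cheap one may be about to arrive. If the center waits, the expensive machine may leave, and more problems may pile up.

Dhamal et al. [1] modeled this population as a stochastic game whose state is the set of players present. For a fixed reward per solution, they showed that a player invests maximal power if its cost is below a threshold, and nothing if it is above. They left open how the center should set rewards, how to make players reveal their costs, and what happens under nonlinear costs or more realistic arrivals and departures. With $n$ players, even the center's control problem for a single computation has $2^n$ states.

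In this paper, we address these questions for a center that can assign problems to players. The rule is simple: *a player with cost $c$ works on the youngest pending problem whose age exceeds $uc$*. For linear costs, a common delay cost, and independent stationary presence, we prove the following.

- The delay of this rule has exactly the distribution of the optimal total cost of a clairvoyant planner facing costs scaled by $u$ (Theorem 1).
- With a random $u$, the rule is $e/(e-1)$-competitive for every sequence of problems. This factor is optimal, as is a whole curve of tradeoffs between delay and computing cost (Theorems 2 and 3).
- The rule can be implemented with private costs, declared in advance, even if the center sees only the solutions (Theorem 4). With independent regular priors, the center's delay plus payments is within $e/(e-1)$ of that of any mechanism with voluntary participation (Theorem 5).

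Section 5 treats convex costs and correlated presence.

### 1.1 Preliminaries

**Competitive Ratio.** An *online* policy may be randomized and may use anything observed so far, but not the future presence of players. It is $\rho$-competitive if, on every instance, its expected cost is at most $\rho$ times that of the best schedule chosen with full knowledge of the future.

**Equilibrium.** A Markov perfect equilibrium (MPE) [4] is a profile of strategies that depend only on the current state and are mutual best responses after every history. With private costs, an *ex post equilibrium* is a profile of strategies that forms a Nash equilibrium for every vector of costs.

### 1.2 Related Work

The journal versions [2], [3] of [1] develop the equilibrium analysis for given rewards. Xiong et al. [5] study Stackelberg pricing for a fixed set of miners. Kim and Seo [6] study a fixed set of miners facing a reward that grows with time.

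The constant $e/(e-1)$ and the exponential density that we use come from randomized ski rental, due to Karlin et al. [7]. Chawla et al. [8] obtain this constant for one purchase when earlier offers remain available. Lu and Chen [9] reduce the provisioning of identical servers to ski rental by last-in-first-out dispatching. The pair of factors in our tradeoff curve also occurs in ski rental with predictions [10]. Bansal et al. [11] give a 2-competitive algorithm for fractional weighted flow time plus energy on one processor. In all these models, a resource that is declined now can still be bought later.

Prophet inequalities concern offers that disappear. For cost minimization, there is no distribution-free constant even for identically distributed offers; see Livanos and Mehta [12]. Kessel et al. [13] obtain a tight factor of $1/2$ for a stationary maximization problem with Poisson arrivals. Aouad and Saritaç [14] approximate optimal online matching policies under known Poisson rates. Spencer et al. [15] show that knowing the future can reduce queueing delay by an unbounded factor under a fixed diversion budget.

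Our lags resemble the price clock with which Kleinberg et al. [16] coordinate costly search. Our payment formulas are those of Myerson [17] and Groves [18]. The new step is to shift each player's time axis separately, which turns its cost into a lag. To our knowledge, no constant competitive ratio was known for a queue served by providers with different costs and general stationary presence.

## 2 Our Model

**Players.** There is a finite set $\mathcal U$ of strategic players. Player $i$ has maximal power $\bar x_i$ and pays $c_i\ge0$ per unit of power per unit time. As in [1], an aggregate fixed player $k$ always supplies power $\bar x_k=\ell>0$. Its cost is sunk, so we set $c_k=0$. Sums over players include $k$.

**Arrival and Departure of Players.** For $t\in\mathbb R$, let $A_i(t)\in\{0,1\}$ be a measurable process indicating that $i$ is present, with $A_k\equiv1$. Write $B_i(s,t]=\int_s^tA_i$, taken to be $0$ if $t\le s$. Until Section 5 we assume:

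> **(IS)** The processes $A_i$ are independent, and each is stationary.

This covers the model of [1] in steady state, where $i$ arrives at rate $\lambda_i$ and departs at rate $\mu_i$. It also allows heavy tails and long memory.

**Problems.** Problems $1,\dots,m$ are released at arbitrary deterministic times $s_1\le\dots\le s_m$, which the center need not know beforehand. Problem $j$ requires $p_j$ units of work, where work is power times time. It is *pending* from its release until its completion. A larger index means a *younger* problem.

**Schedules.** A schedule specifies the power $x_{ij}(t)\ge0$ that $i$ spends on $j$. It satisfies $x_{ij}(t)=0$ for $t\le s_j$, and

$$\sum_jx_{ij}(t)\le\bar x_iA_i(t),\qquad \sum_i\int x_{ij}(t)\,dt=p_j .$$

The work of player $i$, the computing cost and the delay are

$$Y_i=\sum_j\int x_{ij}(t)\,dt,\qquad K=\sum_ic_iY_i,\qquad D=\sum_{i,j}\int(t-s_j)\,x_{ij}(t)\,dt .$$

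Equivalently, $D=\int q(y)\,dy$, where $q(y)$ is the released work outstanding at time $y$. We choose the unit of money so that the total cost is $D+K$.

### 2.1 Scenario 1: Model

Here the center pays for solutions of a memoryless search. The sizes $p_j$ are hidden, independent exponential variables of rate $\gamma$, independent of presence. A problem is thus solved at $\gamma$ times the power spent on it, and the solver is drawn in proportion to power, as in [1].

The center need not observe power. Let $\hat Y_i$ be $1/\gamma$ times the number of solutions found by $i$. Let $\hat D$ be $1/\gamma$ times the total time for which problems are pending. Player $i$ finds solutions at rate $\gamma\sum_jx_{ij}(t)$, and the outstanding work of a pending problem has conditional mean $1/\gamma$. So, for all behavior that does not foresee the sizes,

$$\mathbb E\hat Y_i=\mathbb EY_i,\qquad \mathbb E\hat D=\mathbb ED. \tag{1}$$

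The same holds for the future parts of these quantities, conditionally on any history.

### 2.2 Scenario 2: Model

Here the center pays for contributed work, which it can measure. The sizes are arbitrary fixed positive numbers. We put $\hat Y_i=Y_i$ and $\hat D=D$. Our upper bounds hold in both scenarios.

### 2.3 The Benchmark and the Lag Policy

For a vector $\mathbf d\ge0$ with $d_k=0$, define

$$\Phi(\mathbf d)=\mathbb E\Big[\min_{\text{schedules}}\Big(D+\sum_id_iY_i\Big)\Big].$$

The minimum is taken with all releases, sizes and presence paths known. Our benchmark is $\mathrm{OPT}=\Phi(\mathbf c)$. In particular, it is a lower bound on the cost of the best state-dependent policy.

Given *lags* $\mathbf d$, problem $j$ is *open* to player $i$ at times $t>s_j+d_i$. A schedule *respects the lags* if players work only on problems open to them.

> **Lag policy.** Each present player spends its maximal power on the youngest pending problem open to it, and idles if there is none.

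The treatment of a problem depends only on younger problems. The schedule is therefore well defined, by downward induction on $j$. With $P=\sum_jp_j$, the fixed player ensures that all work is done by time $s_m+P/\ell$. Hence $D$ and the $Y_i$ are integrable. We write $n_i(\mathbf d)=\mathbb EY_i$ for the expected work of $i$ under this policy.

## 3 Lag Policy: Analysis of Cost

We begin with a version of Reich's workload formula [19].

**Lemma 1.** *Fix the lags and a realization of sizes and presence. If problem $j$ is pending at time $y$ under the lag policy, the outstanding work of problems $j,\dots,m$ at that time is*

$$\sum_{h\ge j,\ s_h\le y}p_h-\sum_i\bar x_iB_i(s_j+d_i,\,y]. \tag{2}$$

*Moreover, the lag policy minimizes $D$ among all schedules that respect the lags.*

*Proof.* In a schedule that respects the lags, player $i$ can work on problems $j,\dots,m$ only after time $s_j+d_i$. So (2) is a lower bound on their outstanding work.

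Under the lag policy, $j$ is pending and open to $i$ throughout $(s_j+d_i,y]$. During this interval, all available power of $i$ goes to problems with index at least $j$. So the bound is attained.

If $j$ is the oldest pending problem, (2) equals the policy's $q(y)$. If nothing is pending, $q(y)=0$. Thus the policy minimizes $q(y)$ at every $y$. ∎

**Theorem 1.** *Assume (IS). Under the lag policy with lags $\mathbf d$, the pair $(D,(Y_i)_i)$ has the same law as the optimal value and the work vector of an optimal clairvoyant schedule for cost parameters $\mathbf d$. In particular, for every $\mathbf d'$,*

$$\mathbb ED=\Phi(\mathbf d),\qquad \Phi(\mathbf d')\le\Phi(\mathbf d)+\sum_i(d_i'-d_i)\,n_i(\mathbf d). \tag{3}$$

*Proof.* Put $A_i'(t)=A_i(t+d_i)$. Given a schedule $x$ that respects the lags, put $x'_{ij}(t)=x_{ij}(t+d_i)$. This is a bijection from the schedules for $A$ that respect the lags onto *all* schedules for $A'$. It preserves each $Y_i$, and the delay $D'$ of $x'$ satisfies

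$$D=D'+\sum_id_iY_i. \tag{4}$$

By Lemma 1, the image of the lag policy's schedule minimizes the right side over all schedules for $A'$. By (IS), $(A',p)$ has the same law as $(A,p)$. This proves the first assertion and the equality in (3).

Under cost parameters $\mathbf d'$, the same image schedule costs $D+\sum_i(d'_i-d_i)Y_i$. Taking expectations gives the inequality. ∎

Intuitively, a clairvoyant planner uses an expensive player at once if no cheaper one will arrive soon. The lag policy first waits to find this out, and then uses a later stretch of the expensive player's presence. Under (IS), the later stretch is statistically as good as the one it missed.

Let $\rho(z)=1/(1-e^{-z})$, so that $\rho(1)=e/(e-1)$.

**Theorem 2.** *Assume (IS), and run the lag policy with lags $u\mathbf c$.*

*(a) If $u$ is drawn from $[0,1]$ with density $e^u/(e-1)$, then*

$$\mathbb E[D+K]=\frac{e\cdot\mathrm{OPT}-\Phi(\mathbf 0)}{e-1}\le\frac e{e-1}\,\mathrm{OPT}.$$

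*(b) Let a clairvoyant schedule have finite expected delay $D_0$ and expected computing cost $K_0$. For all $z,\varepsilon>0$, some distribution of $u$, which may depend on the instance, gives*

$$\mathbb ED\le\rho(z)D_0+\varepsilon,\qquad \mathbb EK\le z\rho(z)K_0+\varepsilon .$$

*Proof.* Let $\varphi(u)=\Phi(u\mathbf c)$. This function is Lipschitz, since $Y_i\le P$. By (3), for fixed $u$ the expected delay is $\varphi(u)$, and the expected computing cost is a supergradient of $\varphi$ at $u$. The latter equals $\varphi'(u)$ for almost every $u$.

Fix $v>0$, and draw $u$ from $[0,zv]$ with density $e^{u/v}/(v(e^z-1))$. Then

$$\mathbb E[D+vK]=\frac1{e^z-1}\int_0^{zv}\big(e^{u/v}\varphi(u)\big)'\,du=\frac{e^z\varphi(zv)-\varphi(0)}{e^z-1}. \tag{5}$$

Taking $z=v=1$ proves (a).

For (b), note that (5) is at most $\rho(z)(D_0+zvK_0)$. Let $\mathcal C$ be the set of pairs that are coordinatewise at least $(\mathbb ED,\mathbb EK)$ for some distribution of $u$. It is convex and upward closed. If (b) fails, separation gives $a,b\ge0$ with $a+b=1$ such that every distribution satisfies

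$$a\,\mathbb ED+b\,\mathbb EK\ge\rho(z)(aD_0+bzK_0)+\varepsilon .$$

Take $v=(b+\eta)/(a+\eta)$ in (5) and multiply by $a+\eta$. For that distribution, the left side is at most $\rho(z)(aD_0+bzK_0)+\eta\rho(z)(D_0+zK_0)$. This is a contradiction for small $\eta>0$. ∎

Neither bound can be improved by observing the state or knowing the rates.

**Theorem 3.** *In either scenario, no online policy has a competitive ratio below $e/(e-1)$. For any $z>0$, no online policy can guarantee the bounds of Theorem 2(b) with either factor reduced. Both statements hold for one problem and two strategic players with known Markov presence.*

*Proof.* Release one problem at time $0$, of size $p$ with $\mathbb Ep=1$. Let $N$ be large and $\ell=1/N$. Player 1 has cost $0$, power $N^2$, arrival rate $1$ and departure rate $N$. Player 2 has cost $1$ and power $N$, and is always present. Let $T\ge0$ be the first time at which player 1 is present.

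With probability $N/(N+1)$ we have $T>0$, and then $T$ is exponential of rate $1$. Until $T$, an online policy follows a plan independent of $T$. Let $q(t)$ be the outstanding work and $y(t)$ the work done by player 2 along this plan. Then $q(t)+y(t)\ge p-\ell t$. The total cost is at least $\int_0^Tq+y(T)$, so

$$\mathbb E[D+K]\ge\frac N{N+1}\,\mathbb E\int_0^\infty e^{-t}\big(q(t)+y(t)\big)\,dt\ge\frac{N-1}{N+1}.$$

A planner who knows $T$ can act as follows. If $T>z$, it uses player 2 at once. Otherwise it waits until $T$, uses player 1 until that player leaves, and gives any remainder to player 2. The work ends within time $p/N$ of its start, and the expected remainder tends to $0$. Hence

$$D_0\le1-(1+z)e^{-z}+o(1),\qquad K_0\le e^{-z}+o(1).$$

For $z=1$, the sum is at most $1-1/e+o(1)$, which proves the first claim. For general $z$, both limiting bounds are positive, and their combination with weights $\rho(z)$ and $z\rho(z)$ equals $1$. Reducing either factor would contradict the lower bound for large $N$ and small $\varepsilon$. ∎

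**Comparison with a Uniform Reward.** A uniform reward as in [1], at which no player is indifferent, can be worse by an unbounded factor however it is chosen. Take one problem in Scenario 1, with $\gamma=1$ and $\ell=1/N$. Both strategic players have power $N$. Player 1 has cost $0$, $\lambda_1=1/N$ and $\mu_1=1/N^2$. Player 2 has cost $1$ and is always present.

Using player 1 while it stays, and player 2 otherwise, gives $\mathrm{OPT}=O(1/N)$. If the reward induces player 2 to invest, then $\mathbb EK\ge1/3$. If it does not, then with probability $1/(N+1)$ the expected wait is at least $N/2$, so $\mathbb ED\ge1/4$.

## 4 Lag Policy: Analysis of MPE

Now each $c_i\in[0,\bar c]$ is private. The center announces $u>0$. Each player declares $b_i\in[0,\bar c]$ before observing any presence process. The center sets $d_i=u\psi_i(b_i)$, for fixed nonnegative nondecreasing functions $\psi_i$. We abbreviate $n_i(\mathbf d)$ to $n_i(\mathbf b)$.

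At each time, every player is assigned the youngest pending problem open to it. It chooses how much of its available power to spend there, as a function of the past. Its utility is its expected payment minus $c_i\mathbb EY_i$. We consider two payment schemes, both settled at the end.

**Scheme A (Rewards Only).** Player $i$ receives $r_i\hat Y_i$, where

$$r_i=b_i+\frac1{n_i(\mathbf b)}\int_{b_i}^{\bar c}n_i(b,\mathbf b_{-i})\,db,$$

and $r_i=b_i$ if $n_i(\mathbf b)=0$. In Scenario 1 this is a constant reward per solution, as in [1], but specific to the player. Computing it requires the maximal powers and the law of presence.

**Scheme B (No Statistics).** Here $\psi_i(b)=b$. Player $i$ receives $b_i\hat Y_i+(H_i-\hat D)/u$, where $H_i$ is any integrable quantity that $i$ cannot influence. This payment can be negative.

**Lemma 2.** *Fix the lags, the sizes, and the power that each player would supply at each time if assigned a problem. Lowering this power for player $i$ at some times cannot decrease $D$ or increase $Y_i$.*

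*Proof.* We show by downward induction on $j$ that the outstanding work of problem $j$ weakly increases at every time. While pending, $j$ receives a player's power exactly when it is open to that player and no younger pending problem is. By the induction hypothesis, younger problems remain pending at least as long. So, until it completes, $j$ is offered no more power than before at any time. This completes the induction, and $D$ weakly increases.

Each other player works whenever some pending problem is open to it, so its work weakly increases. The total work is fixed. Hence $Y_i$ weakly decreases. ∎

**Theorem 4.** *Assume (IS) and linear costs. Under either scheme, it is an ex post equilibrium for every player to declare its true cost and then invest maximal power whenever it is assigned a problem. After truthful declarations, these investments form an MPE. Expected utilities are nonnegative in Scheme A, and in Scheme B whenever $\mathbb EH_i\ge\Phi(u\mathbf c)$.*

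*Proof.* Let the other players follow the stated strategies. By (1), we may replace $\hat Y_i$ and $\hat D$ with $Y_i$ and $D$.

Suppose first that $b_i=c_i$. Up to terms it cannot affect, player $i$ receives $(r_i-c_i)Y_i$ in Scheme A, where $r_i\ge c_i$. In Scheme B it receives $-D/u$. After any history, Lemma 2 shows that maximal power from then on maximizes either quantity on every sample path. The strategies depend only on the current presence and assignment, so they form an MPE.

Now let $i$ declare any $b_i$ and follow any investment strategy.

*Scheme A.* Add the inequality in (3) to the same inequality with $\mathbf d$ and $\mathbf d'$ exchanged. This shows that $n_i$ is nonincreasing in $d_i$, and hence in $b_i$. By Lemma 2, $0\le\mathbb EY_i\le n_i(\mathbf b)$. So the utility is at most the larger of $0$ and

$$(b_i-c_i)\,n_i(\mathbf b)+\int_{b_i}^{\bar c}n_i(b,\mathbf c_{-i})\,db .$$

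By monotonicity, both are at most $\int_{c_i}^{\bar c}n_i(b,\mathbf c_{-i})\,db$. This is the utility of the stated strategy.

*Scheme B.* The resulting schedule respects the lags $u\mathbf b$. Shift it as in Theorem 1. By (4), the utility minus $\mathbb EH_i/u$ is

$$\mathbb E\Big[(b_i-c_i)Y_i-\frac Du\Big]=-\frac1u\,\mathbb E\Big[D'+u\sum_hc_hY_h\Big]\le-\frac{\Phi(u\mathbf c)}u .$$

The inequality holds because the shifted presence has the original law, whatever $b_i$ is. By Theorem 1, the stated strategy attains equality. ∎

For $H_i$, one can use the delay of a simulated run without player $i$, on one recorded sample of the other players' available power. Lemma 2 and Theorem 1 then give $\mathbb EH_i\ge\Phi(u\mathbf c)$.

We turn to the Stackelberg problem, in which the center minimizes its *outlay*: expected delay plus payments. Let the $c_i$ be independent of each other, of presence and of sizes. Let $c_i$ have distribution function $F_i$ and a continuous positive density $f_i$ on $[0,\bar c]$. The prior is *regular* if $\psi_i(c)=c+F_i(c)/f_i(c)$ is nondecreasing. Put $\psi_k=0$.

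**Theorem 5.** *Assume (IS), linear costs and independent regular priors. Use Scheme A with these $\psi_i$, and draw $u$ as in Theorem 2(a). Its equilibrium outlay is at most $e/(e-1)$ times the outlay in any Bayes–Nash equilibrium of any mechanism that gives every type nonnegative expected utility. The competing mechanism may monitor power and foresee all releases, arrivals and departures.*

*Proof.* We use Myerson's argument [17]. In the competing equilibrium, let $\pi_i(c)$ and $\bar n_i(c)$ be the expected utility and work of type $c$. This type can copy the whole strategy of type $c'$, so

$$\pi_i(c)\ge\pi_i(c')+(c'-c)\,\bar n_i(c').$$

Hence $\pi_i(c)=\pi_i(\bar c)+\int_c^{\bar c}\bar n_i$. By Fubini's theorem, the expected payment to $i$ is $\pi_i(\bar c)+\mathbb E[\psi_i(c_i)Y_i]$. The outlay is therefore at least

$$\mathbb E\Big[D+\sum_i\psi_i(c_i)Y_i\Big]\ge\mathbb E\,\Phi(\psi(\mathbf c)).$$

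In Scheme A we have $\pi_i(\bar c)=0$, so the outlay equals $\mathbb E[D+\sum_i\psi_i(c_i)Y_i]$. Apply Theorem 2(a) with cost parameters $\psi(\mathbf c)$, and average over $\mathbf c$. ∎

## 5 Nonlinear Costs and Correlated Presence

Let the cost rate of player $i$ now be a nondecreasing, convex, piecewise linear function of its power, vanishing at $0$. We split the power into finitely many *layers*, where layer $\alpha$ has width $w_{i\alpha}$ and marginal cost $c_{i\alpha}$. We run the lag policy with layers in place of players, giving each layer the lag $c_{i\alpha}$. In this section the costs are known, and we make no claim about incentives.

Cheaper layers work whenever dearer ones do, so $K$ is the true convex cost. Work at marginal cost $c$ is done only on problems older than $c$, so $K\le D$. Lemma 1 still applies. Theorem 1 does not, because the layers of one player arrive and depart together.

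Let $J[s,y]$ be the work released during $[s,y]$.

**Lemma 3.** *Every schedule satisfies, for every $v\ge0$,*

$$D+vK\ge\int\sup_{s\le y}\Big(J[s,y]-\sum_{i,\alpha}w_{i\alpha}B_i(s,\,y-vc_{i\alpha}]\Big)\,dy .$$

*Proof.* Postpone all work of layer $(i,\alpha)$ by $vc_{i\alpha}$. The time integral of outstanding work becomes $D+vK$. By time $y$, the problems released during $[s,y]$ have received at most the subtracted sum. ∎

**Theorem 6.** *For piecewise linear convex costs, this policy has the following guarantees.*

*(a) Under (IS), $\mathbb E[D+K]\le36864\cdot\mathrm{OPT}$ for every sequence of problems.*

*(b) Suppose all problems are released together and $(A_i)_i$ is jointly stationary, with arbitrary dependence between players. Then $\mathbb E[D+K]\le4\,\mathrm{OPT}$. If $(A_i)_i$ is also time-reversible, the factor is $2$.*

The factor $2$ applies to the single problem and steady-state Markov presence of [1]. We have not optimized the constant in (a).

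*Proof.* Part (a) is proved in the Appendix. For (b), let the release time be $0$. For $y\ge0$, the policy's outstanding work and the integrand of Lemma 3 with $v=1$ are

$$q(y)=\Big(P-\sum_{i,\alpha}w_{i\alpha}B_i(c_{i\alpha},y]\Big)^+,\qquad q^*(y)=\Big(P-\sum_{i,\alpha}w_{i\alpha}B_i(0,y-c_{i\alpha}]\Big)^+ .$$

In the reversible case, the reflection $t\mapsto y-t$ gives $\mathbb Eq(y)=\mathbb Eq^*(y)$. So $\mathbb ED\le\mathrm{OPT}$.

In general, $q(2y)\le\big(P-\sum_{c_{i\alpha}\le y}w_{i\alpha}B_i(y,2y]\big)^+$. Translating time by $y$ gives $\mathbb Eq(2y)\le\mathbb Eq^*(y)$, so $\mathbb ED\le2\,\mathrm{OPT}$. In both cases, $K\le D$ finishes the proof. ∎

For general sequences of problems, neither half of (IS) can simply be dropped.

**Proposition 1.** *In Scenario 2 with linear costs, no online policy has a bounded competitive ratio over all jointly stationary presence processes. The same holds over all independent, possibly nonstationary, presence processes.*

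*Proof.* Fix a small $\varepsilon>0$, and put $L=8/\varepsilon$ and $\eta=\varepsilon^3$. Release a problem of size $2\eta$ at each multiple of $\eta$ in $[0,L/2)$. Let $\ell=1$. Players 1, 2 and 3 have power $1$ and costs $0$, $1$ and $0$.

Let $\tau$ be uniform on $[0,L)$. At each $t\in\tau+L\mathbb Z$, player 1 is replaced by player 2 during $[t,t+\varepsilon)$. Then, independently with probability $1-\varepsilon$, player 3 appears during $[t+\varepsilon,t+2\varepsilon)$. Apart from these events, player 1 is present and the other two are absent. This process is jointly stationary.

A clairvoyant planner uses player 2 only when player 3 will not appear. Its outstanding work is at most $2\eta$, except during at most one interval of length $2\varepsilon$, where it is at most $2\eta+\varepsilon$. It finishes by time $L/2+1$, and its expected computing cost is at most $\varepsilon^2$. So $\mathrm{OPT}=O(\varepsilon^2)$.

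For an online policy, condition on $\tau\le L/4$. Let $Z$ be the work bought from player 2 during $[\tau,\tau+\varepsilon)$. It is independent of whether player 3 then appears. If player 3 does not appear, at least $\varepsilon-Z-2\eta$ work is outstanding throughout $[\tau+\varepsilon,L/2)$. This interval is longer than $1/\varepsilon$. The conditional expected cost is thus at least

$$\mathbb EZ+\mathbb E(\varepsilon-Z-2\eta)^+\ge\varepsilon-2\eta .$$

The ratio is therefore $\Omega(1/\varepsilon)$. Fixing $\tau=0$ makes the players independent and preserves both estimates. ∎

## 6 Future Work

The best constant for convex costs remains unknown, as does a truthful way to elicit a whole cost function. Problems with different delay costs would need different lags for the same player, which our shift does not handle. One could also study players who know their own presence when they declare costs. Finally, our center controls access to problems. In a permissionless system it would have to post a rising reward instead, and large players could then gain by waiting.

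## Appendix

We prove Theorem 6(a). We compare the policy with an average of shifted benchmarks, in each of which all layers of a player share one shift.

If all marginal costs are zero, Lemma 1 shows that the policy is optimal. Otherwise let $\theta_0=0$, let $\theta_1$ be the least positive marginal cost, and let $\theta_{\alpha+1}=2\theta_\alpha$ for $\alpha\ge1$. Round every marginal cost up to the nearest $\theta_\alpha$. This at most doubles $\mathrm{OPT}$, and by Lemma 1 it does not decrease the policy's delay. Since $K\le D$, it suffices to prove $\mathbb ED\le9216\cdot\mathrm{OPT}$ for the rounded instance.

Let $w_{i\alpha}$ be the width of player $i$ at cost $\theta_\alpha$. Put $W_{i\alpha}=\sum_{\beta\le\alpha}w_{i\beta}$ and $v=128$.

**Shifted Benchmarks.** For a vector $\delta$ of shifts, define

$$G^\delta(s,y)=J[s,y]-\sum_{i,\beta}w_{i\beta}B_i(s+\delta_i,\ y+\delta_i-v\theta_\beta],\qquad Q_z^\delta(y)=\sup_{y-z\le s\le y}G^\delta(s,y).$$

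The quantity $Q^\delta_z(y)$ is nonnegative and nondecreasing in $z$. By (IS), $g(z)=\mathbb E\int Q_z^\delta(y)\,dy$ does not depend on $\delta$. By Lemma 3, $g(z)\le v\cdot\mathrm{OPT}$.

Generate random shifts by reservoir sampling [20]. Start from $\delta^0=0$. At step $\alpha\ge1$, each player $i$ independently *switches* to $\delta_i^\alpha=\theta_\alpha$ with probability $w_{i\alpha}/W_{i\alpha}$, where $0/0=0$. Otherwise it keeps $\delta_i^\alpha=\delta_i^{\alpha-1}$. If $W_{iL}>0$, then $\delta_i^L=\theta_\alpha$ with probability $w_{i\alpha}/W_{iL}$ for each $\alpha\le L$.

Write $\mathbb E'$ for expectation over the shifts alone, and set

$$R(y)=\sum_{\alpha\ge0}\mathbb E'\big[Q^{\delta^\alpha}_{v\theta_{\alpha+1}}(y)-Q^{\delta^\alpha}_{\theta_\alpha}(y)\big].$$

Every term is nonnegative. Since $v\theta_{\alpha+1}=\theta_{\alpha+8}$,

$$\mathbb E\int R(y)\,dy=\sum_{\alpha\ge0}\big(g(\theta_{\alpha+8})-g(\theta_\alpha)\big)\le8v\cdot\mathrm{OPT}=1024\cdot\mathrm{OPT}. \tag{6}$$

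**A Bound for One Window.** Fix $s\le y$, where $y$ is not a release time, so that $Q_0^\delta(y)=0$. Choose $L$ with $v\theta_L\le y-s<v\theta_{L+1}$.

In windows of length at most $\theta_\alpha$, only layers $\beta\le\alpha$ contribute to $G^{\delta^{\alpha-1}}$. Their intervals lie within $(y-\theta_\alpha,y+\theta_\alpha]$. So a switch by player $i$ at step $\alpha$ raises $Q_{\theta_\alpha}(y)$ by at most $W_{i\alpha}B_i(y-\theta_\alpha,y+\theta_\alpha]$. Therefore

$$\mathbb E'Q^{\delta^\alpha}_{\theta_\alpha}(y)\le\mathbb E'Q^{\delta^{\alpha-1}}_{\theta_\alpha}(y)+\sum_iw_{i\alpha}B_i(y-\theta_\alpha,y+\theta_\alpha].$$

The first term on the right exceeds $\mathbb E'Q^{\delta^{\alpha-1}}_{\theta_{\alpha-1}}(y)$ by at most term $\alpha-1$ of $R(y)$. Sum over $1\le\alpha\le L$, and use term $L$ to extend the window length to $v\theta_{L+1}$. This gives

$$\mathbb E'G^{\delta^L}(s,y)\le R(y)+\sum_i\sum_{\alpha\le L}w_{i\alpha}B_i(y-\theta_\alpha,y+\theta_\alpha]. \tag{7}$$

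Next, fix a player $i$ with $W_{iL}>0$. The other players contribute nothing to $G^{\delta^L}(s,y)$. Put $t_{\alpha\beta}=y+\theta_\alpha-v\theta_\beta$. The supply of $i$ subtracted in $\mathbb E'G^{\delta^L}(s,y)$, minus $\sum_{\alpha\le L}w_{i\alpha}B_i(s+\theta_\alpha,y]$, equals

$$\frac1{W_{iL}}\sum_{\alpha,\beta\le L}w_{i\alpha}w_{i\beta}\big(B_i(y,t_{\alpha\beta}]-B_i(t_{\alpha\beta},y]\big).$$

The positive terms total at most $\sum_{\alpha\le L}w_{i\alpha}B_i(y,y+\theta_\alpha]$.

For the negative terms, let $S_\beta=B_i(y-(v-1)\theta_\beta,y]$, which is nondecreasing in $\beta$. For $\alpha\le\beta$ we have $B_i(t_{\alpha\beta},y]\ge S_\beta$. Their total magnitude is thus at least

$$\frac1{2W_{iL}}\sum_{\alpha,\beta\le L}w_{i\alpha}w_{i\beta}S_{\max(\alpha,\beta)}\ge\frac12\sum_{\beta\le L}w_{i\beta}S_\beta .$$

Combining these bounds with (7), we obtain

$$J[s,y]-\sum_{i,\alpha}w_{i\alpha}B_i(s+\theta_\alpha,y]\le R(y)+\sum_i\ \sum_{\alpha\ge1:\ v\theta_\alpha\le y-s}w_{i\alpha}\,\epsilon_{i\alpha}(y), \tag{8}$$

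where

$$\epsilon_{i\alpha}(y)=2B_i(y,y+\theta_\alpha]+B_i(y-\theta_\alpha,y]-\tfrac12B_i(y-(v-1)\theta_\alpha,y].$$

**Averaging over Time.** Fix a realization of the policy, and let $T_j$ be the time for which problem $j$ is pending. Take $\sigma$ uniform on $(0,\frac12)$. Work done on problem $j$ at time $t$ is *counted* during $[s_j,s_j+\sigma(t-s_j))$. If $q_\sigma(y)$ is the work counted at $y$, then $\int q_\sigma=\sigma D$.

Call $j$ *live* during $[s_j,s_j+\sigma T_j)$. Counted work is outstanding and belongs to live problems. If $j$ is the oldest live problem at $y$, then it is pending. So Lemma 1 bounds $q_\sigma(y)$ by the left side of (8) with $s=s_j$. If no problem is live, then $q_\sigma(y)=0\le R(y)$. With $I_\alpha=\bigcup_j[s_j+v\theta_\alpha,\ s_j+\sigma T_j)$, integration gives

$$\sigma D\le\int R(y)\,dy+\sum_i\sum_{\alpha\ge1}w_{i\alpha}\int_{I_\alpha}\epsilon_{i\alpha}(y)\,dy. \tag{9}$$

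Fix $\alpha\ge1$, and write $\theta=\theta_\alpha$ and $I=I_\alpha$. By Fubini's theorem, $\int_I\epsilon_{i\alpha}\le\int A_i(t)\kappa(t)\,dt$, where

$$\kappa(t)=2\,\big|I\cap[t-\theta,t)\big|+\tfrac12\big|I\cap[t,t+\theta)\big|-\tfrac12\big|I\cap[t+\theta,t+6\theta)\big|\le\tfrac52\theta .$$

If $\kappa(t)>0$, then $I$ meets $[t-\theta,t+\theta)$ but does not contain $[t+\theta,t+6\theta)$. This forces

$$t-\theta<M(\sigma)<t+6\theta,\qquad\text{where } M(\sigma)=\max\{s_j+\sigma T_j:\ s_j\le t-127\theta\}.$$

Since $\sigma<\frac12$, the maximizing $j$ then has $T_j>2(t-s_j-\theta)$. This has two consequences.

First, $T_j>t-s_j$. So $j$ is pending and open to layer $(i,\alpha)$ at time $t$, and the layer works whenever $A_i(t)=1$.

Second, $T_j>252\theta$. So increasing $\sigma$ by $1/36$ or more takes $M$ above $t+6\theta$. The values of $\sigma$ with $\kappa(t)>0$ therefore lie in an interval of length $1/36$, and have probability at most $1/18$.

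Consequently, the average of $A_i(t)\kappa(t)$ over $\sigma$ is at most $\frac5{36}\theta$ when the layer works at $t$, and at most $0$ otherwise. Averaging (9) gives

$$\tfrac14D\le\int R(y)\,dy+\tfrac5{36}K\le\int R(y)\,dy+\tfrac5{36}D .$$

Hence $D\le9\int R(y)\,dy$, and (6) yields $\mathbb ED\le9216\cdot\mathrm{OPT}$. ∎
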